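\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\rms}[1]{\mathopen{|\!|\!|}#1\mathclose{|\!|\!|}}

\title{\Large\bf A Short Convergence Proof for Federated Learning\\ in the Presence of Sampling Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Availability-Weighted Probabilistic Synchronous Parallel (AW-PSP) is a client sampling protocol for Federated Learning (FL) due to Behfar and Mortier. Its convergence theorem concerns a server that weights client gradients using inclusion probabilities that are wrong by at most $\delta$, and bounds the expected optimality gap in round $t$ by $C_1/(t+\gamma)+C_2\delta$. The existing proof computes the bias of the gradient estimator and carries it through a recursion with time-varying coefficients.

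We give a proof that needs neither the bias nor that recursion. After multiplication by the round number, the root-mean-square error obeys $a_{t+1}\le\sqrt{a_t^2+H^2}+B$ with constants $H$ and $B=O(\delta)$, so it grows by at most $H\sqrt t+Bt$. The argument uses only the expansion of a square and the triangle inequality. It gives explicit constants independent of $\delta$, allows the estimated probabilities to be arbitrary random variables, and improves $\delta$ to the sharp order $\delta^2$.
\end{abstract}

\section{Introduction}

Standard analyses of Stochastic Gradient Descent (SGD) on a strongly convex objective track either the squared distance to the optimum or the function value. Tracking the squared distance gives the $O(1/t)$ rate at stepsize $1/(\mu t)$ when gradients are unbiased~\cite{nemirovski,rakhlin}, but a bias creates a cross term that needs its own estimate. Tracking the function value absorbs a bias easily~\cite{ajalloeian}, but the resulting recursion contracts half as fast and loses a factor $\log t$ at this stepsize.

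Bias arises naturally in FL, where the server must estimate how likely each device is to take part. Behfar and Mortier~\cite{bm} treat this situation in their theorem \emph{Convergence under Bounded Sampling Distortion}, which concludes their analysis of AW-PSP and is their guarantee for the trained model. They track the squared distance. Their proof therefore has to (\emph{i})~compute the conditional bias and bound its inner product with the error, and (\emph{ii})~guess and verify a solution to a recursion with three time-varying coefficients. We first recall the statement and make its hypotheses precise~(\S\ref{s:problem}).

Both tasks can be avoided. We regard the distortion as a perturbation of the estimator that uses the true probabilities, and split it off \emph{before} squaring, so that no cross term appears. We also multiply the error by the round number, which removes time from the recursion~(\S\ref{s:proof}). We then compare the two proofs~(\S\ref{s:evaluation}), trace the ingredients to their sources~(\S\ref{s:related}), and conclude~(\S\ref{s:conclusion}).

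This note contributes (\emph{i})~a short, self-contained proof of the theorem; (\emph{ii})~from the same proof, an error floor of order $\delta^2$, with constants free of $\delta$ and of the number of clients; and (\emph{iii})~a form of the gradient bound that is compatible with strong convexity.

\section{The Problem}
\label{s:problem}

Let $F=\sum_{i=1}^N q_iF_i$, where $q_i\ge0$, $\sum_iq_i=1$, and each $F_i:\mathbb{R}^d\to\mathbb{R}$ is $L$-smooth and $\mu$-strongly convex. Let $w^*$ minimize $F$. In round $t$, client $i$ has a stochastic gradient $v_i(t)=\nabla F_i(w_t;\xi_i^t)$ and an inclusion indicator $I_i(t)\in\{0,1\}$. Its true inclusion probability is $p_i(t)=\E[I_i(t)\mid w_t]$. The server knows only a proxy $p_i'(t)$ and runs
\begin{equation}
\label{eq:update}
g_t=\sum_{i=1}^N I_i(t)\frac{q_i}{p_i'(t)}v_i(t),
\qquad
w_{t+1}=w_t-\eta_tg_t,
\qquad
\eta_t=\frac1{\mu(t+\gamma)}.
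\end{equation}
The hypotheses of~\cite{bm} are that, for all $i$ and $t$:
\begin{enumerate}
\item[(A1)] $|p_i'(t)-p_i(t)|\le\delta$;
\item[(A2)] $p_i(t)\ge\pmin$ and $p_i'(t)\ge\pmin-\delta>0$;
\item[(A3)] $\E[v_i(t)\mid w_t]=\nabla F_i(w_t)$;
\item[(A4)] $\E[\|v_i(t)-\nabla F_i(w_t)\|^2\mid w_t]\le\sigma^2$;
\item[(A5)] $\|\nabla F_i(w)\|\le G$ for all $w$.
\end{enumerate}
The conclusion is that, for $\gamma\ge\max\{1,L/\mu\}$, some $C_1,C_2>0$ that depend on neither $t$ nor $\delta$ satisfy
\begin{equation}
\label{eq:target}
\E[F(w_t)-F(w^*)]\le\frac{C_1}{t+\gamma}+C_2\delta
\qquad\text{for all }t\ge0.
\end{equation}

Two hypotheses need comment. First, no strongly convex function on $\mathbb{R}^d$ has a bounded gradient~\cite{nguyen}, so with (A5) read literally the statement holds vacuously. We do not exploit this. We ask for the bound only in mean square and only along the iterates. This is implied by (A5) and can be satisfied (Appendix~\ref{a:bounded}).

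Second, Step~1 of the proof in~\cite{bm} factors $\E[I_i(t)v_i(t)\mid w_t]$ into a product of conditional expectations. The model thus tacitly takes a client's inclusion to be conditionally uncorrelated with its own gradient noise. We write this convention into (A3). It cannot be omitted once the statement is no longer vacuous (Appendix~\ref{a:factor}).

\section{Rescaled-Error Analysis}
\label{s:proof}

\subsection{Modeling the Error as a Running Sum}

For a random vector $X$, write $\rms{X}=(\E\|X\|^2)^{1/2}$. This is the $L^2$ norm, so it satisfies the triangle inequality. We measure the error by $x_t=\mu(w_t-w^*)$. The update~\eqref{eq:update} then reads
\begin{equation}
\label{eq:sum}
(t+\gamma)\,x_{t+1}=(t+\gamma)\,x_t-g_t .
\end{equation}
In other words, $(t+\gamma-1)x_t$ is a running sum with increments $x_t-g_t$. Without distortion, strong convexity prevents an increment from being positively correlated with the current sum. The sum then grows like $\sqrt t$, as in the arguments of Blackwell~\cite{blackwell} and Novikoff~\cite{novikoff}. Distortion can lengthen it by only $O(\delta)$ per round.

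\subsection{Convergence Guarantee}

\begin{theorem}[Convergence with Distorted Inclusion Probabilities]
\label{thm:main}
Run~\eqref{eq:update} with any $\gamma\ge1$. Assume \textnormal{(A1)}, \textnormal{(A2)}, \textnormal{(A4)} and, for some $G>0$ and all $i,t$:
\begin{enumerate}
\item[\textnormal{(A3$'$)}] \textbf{Unbiased sampled gradients:} $\E[I_i(t)v_i(t)\mid w_t]=p_i(t)\nabla F_i(w_t)$.
\item[\textnormal{(A5$'$)}] \textbf{Gradients bounded along the run:} $\E\|\nabla F_i(w_t)\|^2\le G^2$.
\end{enumerate}
Then, with $H=(G+\sigma)/\pmin$, every $t\ge0$ satisfies
\begin{equation}
\label{eq:main}
\E[F(w_t)-F(w^*)]\le\frac{LH^2}{\mu^2}\left(\frac{\gamma+1}{t+\gamma}+\frac{4\delta^2}{\pmin^2}\right).
\end{equation}
Since $\delta<\pmin$, this gives~\eqref{eq:target} with $C_1=(\gamma+1)LH^2/\mu^2$ and $C_2=4LH^2/(\mu^2\pmin)$.
\end{theorem}

\begin{proof}
Put $B=2H\delta/\pmin$. We show that
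\begin{equation}
\label{eq:goal}
\rms{x_t}\le H\,\frac{\gamma+\sqrt t}{t+\gamma}+B .
\end{equation}
This implies~\eqref{eq:main}, because smoothness gives $F(w_t)-F(w^*)\le L\|x_t\|^2/(2\mu^2)$, while $(y+z)^2\le2y^2+2z^2$ and $(\gamma+\sqrt t)^2\le(\gamma+1)(\gamma+t)$.

Strong convexity gives
\begin{equation}
\label{eq:convex}
\langle x_t,\nabla F(w_t)\rangle\ge\|x_t\|^2,
\end{equation}
and hence $\rms{x_t}\le\rms{\nabla F(w_t)}\le G\le H$. This proves~\eqref{eq:goal} when $B\ge H$, so we may assume $\delta\le\pmin/2$.

\medskip\noindent\textbf{Step 1: Compare with the true weights.}
Let $h_t$ be $g_t$ with each $p_i'(t)$ replaced by $p_i(t)$. By (A3$'$), $\E[h_t\mid w_t]=\nabla F(w_t)$. The other assumptions give $\rms{v_i(t)}\le G+\sigma$, $1/p_i(t)\le1/\pmin$ and $|1/p_i'(t)-1/p_i(t)|\le2\delta/\pmin^2$. As $\sum_iq_i=1$, the triangle inequality yields
\[
\rms{h_t}\le H,\qquad \rms{g_t-h_t}\le B .
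\]

\noindent\textbf{Step 2: Bound one round.}
Let $n=t+\gamma$ and $a_t=(t+\gamma-1)\rms{x_t}$. By Step~1 and~\eqref{eq:convex},
\[
\rms{nx_t-h_t}^2
=n^2\rms{x_t}^2-2n\,\E\langle x_t,\nabla F(w_t)\rangle+\rms{h_t}^2
\le(n^2-2n)\rms{x_t}^2+H^2
\le a_t^2+H^2 .
\]
By~\eqref{eq:sum}, $a_{t+1}=\rms{nx_t-g_t}$. The triangle inequality therefore gives
\begin{equation}
\label{eq:rec}
a_{t+1}\le\sqrt{a_t^2+H^2}+B .
\end{equation}

\noindent\textbf{Step 3: Add up the rounds.}
For $c\ge0$ we have $(c+H\sqrt t)^2+H^2\le(c+H\sqrt{t+1})^2$. Taking $c=a_0+Bt$, induction on~\eqref{eq:rec} gives $a_t\le a_0+Bt+H\sqrt t$. Since $a_0\le(\gamma-1)H$ and $\rms{x_t}\le H$,
\[
(t+\gamma)\rms{x_t}=a_t+\rms{x_t}\le\gamma H+H\sqrt t+Bt ,
\]
and~\eqref{eq:goal} follows.
\end{proof}

\section{Evaluation}
\label{s:evaluation}

The proof is now complete, and nothing below is needed for it. We assess it through three questions:
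\begin{itemize}
\item \textbf{RQ1:} Which parts of the earlier argument have been removed?
\item \textbf{RQ2:} Does the shorter argument lose any strength?
\item \textbf{RQ3:} Can the dependence on $\delta$ be improved further?
\end{itemize}

\subsection{Proof Complexity}

The shortest earlier route to~\eqref{eq:target} that we know is the classical recursion of~\cite{nemirovski,rakhlin} with a bias term added, which is the route taken in~\cite{bm}. With $r_t=\E\|w_t-w^*\|^2$, it leads to
\begin{equation}
\label{eq:old}
r_{t+1}\le\Big(1-\frac2{t+\gamma}\Big)r_t+\frac{A}{t+\gamma}+\frac{C}{(t+\gamma)^2},
\end{equation}
which is solved by proposing $r_t\le K/(t+\gamma)+A$ and finding conditions on $K$. Table~\ref{tab:compare} lists the differences. When $\delta=0$, our Step~2 is the classical one-step inequality multiplied by $(t+\gamma)^2$. The saving is that passing from $\delta=0$ to $\delta>0$ now costs only the triangle inequality, and that no contraction factor remains to be tracked.

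\begin{table}[ht]
\centering\small
\caption{Components of the two proofs.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & Proof in~\cite{bm} & Section~\ref{s:proof}\\
\midrule
Conditional bias of $g_t$ & computed and bounded & not needed\\
Bias--error cross term & bounded through an almost-sure radius & does not arise\\
Second moment & separate estimate, with a factor $N$ & triangle inequality\\
Recursion & \eqref{eq:old}, time-varying & \eqref{eq:rec}, time-invariant\\
Solution & trial bound with a free constant & $a_0+Bt+H\sqrt t$\\
Error floor & $O(\delta)$ & $O(\delta^2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Strength of the Guarantee}

Theorem~\ref{thm:main} covers every $t\ge0$, $\gamma\ge1$ and $0\le\delta<\pmin$. Its constants are independent of $\delta$ on this whole range, as~\eqref{eq:target} requires. The constants computed in~\cite{bm} contain $1/(\pmin-\delta)$, so that proof needs a further argument near $\pmin$.

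As in~\cite{bm}, the indicators of different clients may be arbitrarily correlated. In addition, we never move $p_i'(t)$ through a conditional expectation. The proxies may therefore be any random variables satisfying (A1) and (A2), even ones that depend on the outcome of the current round. This is relevant to AW-PSP, whose proxies are computed from the history of failures.

The floor in~\eqref{eq:main} depends more strongly on $\sigma$ and $1/\pmin$ than the quantity $LG^2\delta/(\mu^2(\pmin-\delta))$ reached inside the proof in~\cite{bm}. This too can be recovered. Suppose that $\delta\le\pmin/2$ and that, as in that proof, the proxies are determined by $w_t$. Then $b_t=\E[g_t\mid w_t]-\nabla F(w_t)=\sum_iq_i(p_i(t)/p_i'(t)-1)\nabla F_i(w_t)$ has $\rms{b_t}\le B'=G\delta/(\pmin-\delta)\le G$. Steps~2 and~3 apply to $h_t=g_t-b_t$ with $(3H,B')$ in place of $(H,B)$. They give the floor $LB'^2/\mu^2\le LGB'/\mu^2$, and the right side is the quantity above.

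\subsection{Sharpness}

The order $\delta^2$ is optimal, by a two-client example of the kind given by Morishita~\cite{morishita}. Take $d=1$, $q_1=q_2=\frac12$, $F_1(w)=\frac12(w-1)^2$ and $F_2(w)=\frac12(w+1)^2$, so that $w^*=0$. Both clients always participate and return exact gradients, while the server uses $p_1'=1-\delta$ and $p_2'=1$ with $0<\delta<1$. The estimator $g_t$ vanishes at $\delta/(2-\delta)$, so a run started there never moves. The assumptions of Theorem~\ref{thm:main} hold with $\pmin=1$, $G=2$ and $\sigma=0$, and $F(w_t)-F(w^*)\ge\delta^2/8$ for all $t$.

\section{Related Work}
\label{s:related}

The theorem is due to Behfar and Mortier~\cite{bm}, and the individual ingredients of our proof all have precedents. The expansion in Step~2 is the standard one of Nemirovski et al.~\cite{nemirovski} and Rakhlin et al.~\cite{rakhlin}, and multiplying SGD recursions by powers of $t$ appears in Lacoste-Julien et al.~\cite{lacoste} and Karimi et al.~\cite{karimi}; these analyses assume unbiased gradients. The $\sqrt t$ growth of a sum whose increments make obtuse angles with it underlies Blackwell's approachability theorem~\cite{blackwell} and Novikoff's perceptron bound~\cite{novikoff}, and Pegasos~\cite{pegasos} writes the rescaled SGD iterate as a running sum. The vector $h_t$ is the Horvitz--Thompson estimator~\cite{ht}. The closest relative of~\eqref{eq:rec} that we know is Lemma~1 of Dalalyan and Karagulyan~\cite{dk}, in which bias enters linearly and noise in quadrature, though for Langevin sampling at constant stepsize. A floor quadratic in the bias is also known: Ajalloeian and Stich~\cite{ajalloeian} prove one for constant stepsizes. In FL, Li et al.~\cite{li} and Cho et al.~\cite{cho} analyze decaying stepsizes under unbiased and biased client selection respectively, and Morishita~\cite{morishita} obtains a quadratic floor, with a matching example, for small errors in inverse-probability weights under conditionally independent participation. These three works allow several local steps per round, which~\eqref{eq:update} does not model. What we add is the combination that reduces the theorem of~\cite{bm}, at its own stepsize, to~\eqref{eq:rec}.

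\section{Conclusion}
\label{s:conclusion}

The convergence guarantee for AW-PSP follows from one inequality for the rescaled error. After $t$ rounds, the starting point contributes at most $\gamma H$ to that error, the noise at most $H\sqrt t$, and the distortion at most $Bt$. Dividing by $t+\gamma$ and squaring gives the $O(1/t)$ rate and a floor of the optimal order $\delta^2$.

\appendix

\section{Justification of the Assumptions in Section 3}

This appendix supports the two comments made in \S\ref{s:problem}. The proof of Theorem~\ref{thm:main} does not use it.

\subsection{The Gradient Bound Along the Run}
\label{a:bounded}

For moderate distortion, (A5$'$) follows from the other assumptions by a routine stability argument.

\begin{theorem}[Mean-Square Boundedness]
Assume \textnormal{(A1)}, \textnormal{(A2)}, \textnormal{(A3$'$)} and \textnormal{(A4)}, with $\delta\le\pmin/2$ and $\gamma\ge1$. Let $w_0$ be deterministic and let each $p_i'(t)$ be determined by $w_t$. Then \textnormal{(A5$'$)} holds with a constant $G$ independent of $t$ and $\delta$.
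\end{theorem}

\begin{proof}
Let $e_t=w_t-w^*$, $r_t=\E\|e_t\|^2$ and $S=\sigma+\max_i\|\nabla F_i(w^*)\|$.

\medskip\noindent\textbf{Step 1: Bound one round.}
Suppose $r_t<\infty$. Smoothness and (A4) give $\rms{v_i(t)}\le S+L\sqrt{r_t}$, so $\E\|g_t\|^2\le8(S^2+L^2r_t)/\pmin^2$. Strong convexity gives
\[
\langle e_t,\nabla F_i(w_t)\rangle\ge\mu\|e_t\|^2-S\|e_t\|\ge\frac\mu2\|e_t\|^2-\frac{S^2}{2\mu}.
\]
Also $\E[g_t\mid w_t]=\sum_iq_i\,(p_i(t)/p_i'(t))\,\nabla F_i(w_t)$, and each ratio $p_i(t)/p_i'(t)$ lies in $[2/3,2]$. Expanding $\|e_t-\eta_tg_t\|^2$ therefore yields
\[
r_{t+1}\le r_t-\eta_t\Big(\frac{2\mu}3r_t-\frac{2S^2}\mu\Big)+\frac{8\eta_t^2}{\pmin^2}\,(S^2+L^2r_t).
\]
By induction, each $r_t$ has a finite bound that does not involve $\delta$.

\medskip\noindent\textbf{Step 2: Bound the late rounds.}
Choose $t_0$ such that $8\eta_tL^2/\pmin^2\le\mu/3$ for $t\ge t_0$. For these $t$, using $\mu\le L$,
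\[
r_{t+1}\le\Big(1-\frac{\mu\eta_t}3\Big)r_t+\frac{\mu\eta_t}3\cdot\frac{7S^2}{\mu^2}.
\]
The right side is a convex combination, so $r_t\le\max\{r_{t_0},7S^2/\mu^2\}$ for $t\ge t_0$. Hence $\sup_tr_t\le R^2$ for some $R>0$ independent of $\delta$, and smoothness gives (A5$'$) with $G=S+LR$.
\end{proof}

\subsection{Necessity of the Factorization}
\label{a:factor}

Take $N=d=1$, $F(w)=\frac12w^2$ and $v_1(t)=w_t+\xi^t$, where the $\xi^t$ are independent uniform signs. Let the client participate exactly when $\xi^t=1$, set $p_1'(t)=p_1(t)=\frac12$, and start at $w_0=-1$. Then $g_t=0$ in every round, so the optimality gap stays at $\frac12$. Yet (A1)--(A4) and (A5$'$) hold with $G=\sigma=1$ for every $\delta\in(0,\frac12)$. Letting $t\to\infty$ and $\delta\to0$ contradicts~\eqref{eq:target}. Thus (A3) alone does not suffice, and it has to be read as (A3$'$), the form in which~\cite{bm} uses it.

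\end{document}
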